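\documentclass[11pt,reqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}

\title{A Sharp H\"older Threshold for the Admissibility of\\ Some Singular Control Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reinforcement learning framework of Liang, Luo and Yu represents a singular control by a region of the state $x$, the time $t$ and the accumulated control $y$. It assumes that reflection in this region has a unique strong solution. We determine how rough the region may be when the volatility is a positive constant, the drift is bounded with bounded continuous derivatives, and the region is $\{y>\phi(x+y,t)\}$ for a continuous barrier $\phi$ of polynomial growth. Reflection is strongly well posed if $\phi$ is $1/2$-H\"older in time, with no further regularity in space, or if $\phi$ has an Osgood modulus in space. Both conditions are sharp unless the drift is a function of $(x+y,t)$. For every non-Osgood modulus we construct a barrier with that modulus in space, H\"older in time of every order below $1/2$, for which no strong solution exists. If the drift is smooth, this barrier is the free boundary of a problem with smooth costs and a smooth value function. From every initial state $(x,0,0)$, that problem has no optimal control adapted to the Brownian motion, even with independent randomization.
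\end{abstract}

\section{Introduction}

In a singular stochastic control problem the decision maker moves the state by a monotone process that may jump. The subject goes back to \cite{BC67} and \cite{BSW80}, and it describes irreversible decisions such as the reinsurance contracts in \cite{YPW22}. An optimal control is expected to keep the state in a waiting region with the least effort, so constructing it amounts to solving a Skorokhod reflection problem. This step is delicate because the region is only known implicitly; see \cite{DF21} for a survey and for results under convexity.

\cite{LLY25a} build a continuous-time reinforcement learning (RL) method on this picture. Following \cite{LLYuan24}, they let the coefficients depend on the accumulated control, and they learn a region of the augmented state space, called a singular control law. A law is admissible if its reflection problem has a unique strong solution of finite cost. Their verification theorem assumes that the region obtained from the HJB equation is admissible, and their policy improvement theorem assumes the same of the updated region. The sufficient condition they provide, based on \cite{AO76} and \cite{DI91}, is a smooth boundary that is uniformly transversal to the direction of control. For a controlled drift with additive noise no such condition is needed, since every bounded measurable feedback has a strong solution \citep{Z74}. We ask how much boundary regularity a singular control law needs, and whether admissibility is automatic when the problem is smooth.

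Several earlier works concern related equations. \cite{T75} gave a bounded path-dependent drift with no strong solution, and our counterexample borrows his device of reading the path at times that decrease to a limit. Pathwise uniqueness also fails for some obliquely reflected Brownian motions in a quadrant \citep{BB24}, for some equations that arise in stochastic control \citep{CR22}, and for some equations with additive noise and irregular drift \citep{HR26}. \cite{G20} finds a sharp Osgood criterion for reflected rough differential equations, in terms of the driving signal. On the positive side, \cite{BHO10} and \cite{W26} treat equations in which a multiple of the running maximum is added to the state, the latter with reflection at a time-dependent boundary. In our setting the running maximum of a rough function of the state and time enters the drift. We know of no sharp result for this feedback.

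In the present paper we take a constant volatility and consider laws $\{y>\phi(x+y,t)\}$ with a continuous barrier $\phi$ of polynomial growth. For such laws the condition of \cite{LLY25a} makes $\phi$ Lipschitz in both variables. First, we show that $1/2$-H\"older continuity in time alone gives admissibility, however poor the modulus of $\phi$ in space (Theorem \ref{pos}). The proof uses Brownian hitting times to convert a displacement in space into a delay. Second, we show that the exponent $1/2$ in time and the classical Osgood condition in space are simultaneously sharp, for every drift in our class that is not a function of $(x+y,t)$ (Theorem \ref{neg}). For these drifts, all bounded barriers that are $\gamma$-H\"older in space and $\alpha$-H\"older in time are admissible if and only if
\[
\gamma=1\qquad\text{or}\qquad \alpha\ge \tfrac12 .
\]
Finally, for smooth drifts of this kind, we realize the inadmissible barrier as the free boundary of a smooth problem, and as the first region iterate in another one. The admissibility hypotheses of the verification and policy improvement theorems therefore cannot be removed. The independent random variable used for exploration in \cite{LLY25b} does not restore an optimal control either. What fails is strong attainment: a weak optimal control exists, and admissible laws approach the optimal value.

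Section \ref{form} sets up the problem and reduces reflection to an equation with a running maximum. Section \ref{sharp} proves the admissibility theorem and its sharpness. Section \ref{appl} gives the consequences for optimal control and region iteration.

\section{Problem Formulation and Barrier Laws}\label{form}

\subsection{Problem formulation and standing assumptions}

Let $B=\{B_r\}_{r\ge0}$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_r\},\PP)$ with the usual conditions. Fix $T>0$ and $\beta\ge0$. A control on $[t,T]$ is an adapted non-decreasing c\`adl\`ag process $\xi$ with $\xi_{t-}=y\ge0$, and the state follows
\[
dX_r=\mu(X_r,r,\xi_r)\,dr+dB_r-d\xi_r,\qquad X_{t-}=x .
\]
Any positive constant volatility reduces to this case by rescaling $X$ and $\xi$. The following assumption holds throughout.

\begin{assumption}\label{as}
The drift $\mu$ is bounded and of class $C^1$ with bounded derivatives. The running cost $H$, the terminal cost $F$ and the control cost $c$ are non-negative, continuous, and bounded by a polynomial in $|x+y|$.
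\end{assumption}

We use the coordinate $z=x+y$, and write all functions in the variables $(z,t,y)\in\mathcal Q:=\R\times[0,T]\times[0,\infty)$. The process $Z=X+\xi$ is continuous and solves
\begin{equation}\label{dyn}
dZ_r=b(Z_r,r,\xi_r)\,dr+dB_r,\qquad Z_t=z,\qquad b(z,t,y):=\mu(z-y,t,y).
\end{equation}
Let $L\ge1$ bound $|b|$, $|b_z|$ and $|b_y|$. Note that $b_y=\mu_y-\mu_x$ vanishes identically if and only if $\mu$ is a function of $(x+y,t)$. For example, $b_y\not\equiv0$ for $\mu=-\tanh x$ and for $\mu=\tanh y$. The cost to be minimized is
\[
J(z,t,y;\xi)=\E\Big[\int_t^T\! e^{-\beta(r-t)}H(Z_r,r,\xi_r)dr+e^{-\beta(T-t)}F(Z_T,\xi_T)+\int_t^T\! e^{-\beta(r-t)}c(Z_r,r,\xi_r)\circ d\xi_r\Big].
\]
Here, with $\xi^c$ the continuous part of $\xi$ and $\tau_\ell:=\inf\{r\ge t:\xi_r>\ell\}$,
\begin{equation}\label{circ}
\int_t^T f(r,\xi_r)\circ d\xi_r:=\int_t^T f(r,\xi_r)\,d\xi^c_r+\sum_{r\in[t,T]}\int_{\xi_{r-}}^{\xi_r}f(r,\ell)\,d\ell=\int_y^{\xi_T}f(\tau_\ell,\ell)\,d\ell .
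\end{equation}

\begin{definition}
A control, or a solution of an equation, is \emph{strong} if it is adapted to the augmented filtration of $B$. It is \emph{randomized} if it is adapted to the augmented filtration generated by $B$ and a random element $U$ independent of $B$. It is \emph{weak} if the filtered space carrying $B$ may be chosen freely.
\end{definition}

Strong controls are a special case of randomized ones. The next notion is Definition 2.5 of \cite{LLY25a}, in our coordinates.

\begin{definition}
A \emph{singular control law} is given by a relatively open set $W\subset\mathcal Q$. Its \emph{reflection problem} consists of \eqref{dyn} and
\begin{equation}\label{sk}
(Z_r,r,\xi_r)\in\overline W\quad\text{for all }r\in[t,T],\qquad \int_{[t,T]}1_{\{(Z_r,r,\xi_r)\in W\}}\,d\xi_r=0 .
\end{equation}
The law is \emph{admissible} if, from every initial state, this problem has a pathwise unique strong solution of finite cost.
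\end{definition}

\begin{definition}
A \emph{barrier} is a continuous function $\phi:\R\times[0,T]\to\R$ of polynomial growth. Its law is $W^\phi:=\{(z,t,y)\in\mathcal Q:y>\phi(z,t)\}$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1 dr/\omega(r)=\infty$.
\end{definition}

For instance, the region $\{x<\Gamma(t)\}$ has the barrier $\phi(z,t)=z-\Gamma(t)$.

\subsection{Preliminary results}

\begin{lemma}\label{red}
For a barrier $\phi$, the reflection problem of $W^\phi$ is equivalent to
\begin{equation}\label{max}
dZ_r=b(Z_r,r,\xi_r)\,dr+dB_r,\qquad Z_t=z,\qquad \xi_r=y\vee\max_{t\le s\le r}\phi(Z_s,s).
\end{equation}
This equation has a weak solution. The law of $Z$ is unique, and its density with respect to the Wiener measure started at $(z,t)$ is
\begin{equation}\label{gir}
\exp\Big(\int_t^T b(Z_r,r,\xi_r)\,dZ_r-\frac12\int_t^T b^2(Z_r,r,\xi_r)\,dr\Big).
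\end{equation}
If \eqref{max} is pathwise unique from every initial state, then $W^\phi$ is admissible. In particular, every barrier law is admissible when $b_y\equiv0$.
\end{lemma}

\begin{proof}
Let $M_r=y\vee\max_{t\le s\le r}\phi(Z_s,s)$. As $\overline{W^\phi}=\{y\ge\phi\}$, the first condition in \eqref{sk} says that $\xi\ge M$. If $\xi_r>M_r$, the set $\{s\le r:\xi_s>M_r\}$ has positive $d\xi$-mass and the state lies in $W^\phi$ on it, which contradicts the second condition. Conversely, $M$ increases only when $M_r=\phi(Z_r,r)$. This proves the equivalence.

Equation \eqref{max} has a bounded non-anticipating drift, so Girsanov's theorem gives weak existence and \eqref{gir}. By the Yamada--Watanabe theorem, weak existence and pathwise uniqueness imply strong existence, also for path-dependent coefficients; see Theorem IX.1.7 of \cite{RY99}. The cost is finite because $\max_r|Z_r|$ has all moments. If $b_y\equiv0$, then $Z$ solves a Lipschitz equation that does not involve $\xi$.
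\end{proof}

\section{Sharp Conditions for Admissibility}\label{sharp}

\subsection{Regularity in time and the admissibility theorem}

For $\delta>0$, put $\phi^\delta(z,t):=\max_{|u|\le\delta}\phi(z+u,t)$. The key estimate says that replacing $\phi$ by $\phi^\delta$ changes the running maximum along a Brownian path by about $\delta\log(1/\delta)$. The constant does not involve the modulus of $\phi$ in space.

\begin{lemma}\label{key}
Let $\phi:\R\times[0,\infty)\to\R$ be continuous, with $\sup\phi-\inf\phi\le K$ and $|\phi(z,t)-\phi(z,s)|\le K|t-s|^{1/2}$. Let $Z$ be a Brownian motion started at any $z\in\R$, and put
\[
S_t=\max_{s\le t}\phi(Z_s,s),\qquad S^\delta_t=\max_{s\le t}\phi^\delta(Z_s,s).
\]
There is an absolute constant $C$ such that, for all $\lambda\ge1$ and $\delta\in(0,1]$,
\[
\E\int_0^\infty\lambda e^{-\lambda t}(S^\delta_t-S_t)\,dt\le CK\delta\Big(\sqrt\lambda+\log\frac1\delta\Big).
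\]
\end{lemma}

\begin{proof}
The left side is at most $K$, so we may assume $\lambda\delta^2\le1$. Let $\ee$ be an independent exponential time of rate $\lambda$. The left side equals
\begin{equation}\label{layer}
\int_{\phi(z,0)}^{\phi(z,0)+K}\PP\big(S_\ee<\ell\le S^\delta_\ee\big)\,d\ell .
\end{equation}
Define $G(v,s,m):=\PP\big(\max_{r\le\ee}\phi(v+B_r,s+r)\le m\big)$. It is non-decreasing in $m$, and the assumptions on $\phi$ give
\begin{equation}\label{shift}
G(v,s',m)\le G\big(v,s,m+K(|s-s'|^{1/2}\wedge1)\big),\qquad s,s'\ge0 .
\end{equation}

Fix $\ell>\phi(z,0)$ and let $\tau=\inf\{s:\phi^\delta(Z_s,s)\ge\ell\}$. On $\{\tau<\infty\}$, let $v$ be the point of $\{\phi(\cdot,\tau)\ge\ell\}$ nearest to $Z_\tau$, the left one in case of a tie. Put $d=|v-Z_\tau|\le\delta$. By continuity,
\begin{equation}\label{near}
S_\tau\le\ell,\qquad \phi(v,\tau)=\ell,\qquad \phi(\cdot,\tau)\le\ell\ \text{ on }[Z_\tau-d,Z_\tau+d].
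\end{equation}
Let $\tau+\eta$ be the first time from $\tau$ onward at which $Z=v$. Given $\mathcal F_\tau$, the variable $\sqrt\eta$ is distributed as $d/|N|$, where $N$ is an independent standard normal. For $h\ge0$, set
\[
\Gamma(h):=\E\big[e^{-\lambda\tau}G(v,\tau,\ell+h);\ \tau<\infty\big].
\]

\textit{Step 1: the integrand in \eqref{layer} is controlled by $\Gamma$.} If $S_\ee<\ell\le S_\ee^\delta$, then $\tau\le\ee$. Moreover, either $\ee<\tau+\eta$, or $\phi(Z_s,s)\le\ell$ on $[\tau+\eta,\ee]$. We have $\PP(\tau\le\ee<\tau+\eta)\le1-e^{-\delta\sqrt{2\lambda}}\le\delta\sqrt{2\lambda}$. Put $\Theta:=(\delta/|N|)\wedge1$. The strong Markov property and \eqref{shift} give
\begin{equation}\label{up}
\PP(S_\ee<\ell\le S_\ee^\delta)\le\delta\sqrt{2\lambda}+\E\big[e^{-\lambda\tau}G(v,\tau+\eta,\ell);\ \tau<\infty\big]\le\delta\sqrt{2\lambda}+\E\,\Gamma(K\Theta).
\end{equation}

\textit{Step 2: $\Gamma$ is controlled by the law of $S_\ee$.} Let $A$ be the event that $\tau<\infty$, $\eta\le d^2$, and $Z$ stays in $[Z_\tau-d,Z_\tau+d]$ during $[\tau,\tau+\eta]$. By scaling, $\PP(A|\mathcal F_\tau)\ge p_0$ on $\{\tau<\infty\}$ for an absolute constant $p_0>0$. On $A$ we have $\lambda\eta\le1$, and \eqref{near} gives $|S_{\tau+\eta}-\ell|\le K\delta$. Using the strong Markov property and \eqref{shift} again,
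\begin{equation}\label{low}
\PP\big(|S_\ee-\ell|\le h+K\delta\big)\ge\E\big[1_Ae^{-\lambda(\tau+\eta)}G(v,\tau+\eta,\ell+h+K\delta)\big]\ge p_0e^{-1}\Gamma(h).
\end{equation}

We combine \eqref{up} and \eqref{low} and integrate in $\ell$. Since $\int_\R\PP(|S_\ee-\ell|\le r)\,d\ell=2r$, the quantity \eqref{layer} is at most
\[
K\delta\sqrt{2\lambda}+\frac{2e}{p_0}K(\E\Theta+\delta).
\]
Finally, $\E\Theta\le\int_0^1(1\wedge\frac\delta x)\,dx=\delta(1+\log\frac1\delta)$.
\end{proof}

We can now state the admissibility theorem. Its case (S) is the classical Osgood argument.

\begin{theorem}\label{pos}
Let $\phi$ be a barrier. Suppose that for every $R>0$ one of the following holds on $[-R,R]\times[0,T]$:
\begin{itemize}
\item[(T)] $|\phi(z,t)-\phi(z,s)|\le K|t-s|^{1/2}$ for some constant $K$;
\item[(S)] $|\phi(z,t)-\phi(z',t)|\le\omega(|z-z'|)$ for some Osgood modulus $\omega$.
\end{itemize}
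Then $W^\phi$ is admissible. In particular, every time-independent barrier gives an admissible law.
\end{theorem}

\begin{proof}
By Lemma \ref{red}, it suffices to prove pathwise uniqueness. Let $(Z^i,\xi^i)$, $i=1,2$, solve \eqref{max} with the same $B$ and the same initial state. We shift time so that they start at $0$, and continue $Z^i$ after $T$ with zero drift. Let $\mathcal E^i$ be the stochastic exponential of $-\int_0^{\cdot\wedge T}b(Z^i_r,r,\xi^i_r)\,dB_r$. Then $Z^i$ is an $\{\mathcal F_t\}$-Brownian motion under $\PP^i:=\mathcal E^i_T\cdot\PP$. For large $R$, put
\[
\zeta:=T\wedge\inf\big\{t:\ |Z^1_t-Z^2_t|\ge1,\ \text{ or }\ |Z^i_t|\ge R\ \text{ or }\ \mathcal E^i_t\notin(1/R,R)\ \text{ for some }i\big\}
\]
and $D_t:=\max_{s\le t\wedge\zeta}|Z^1_s-Z^2_s|$. Then
\begin{equation}\label{D}
D_t\le L\int_0^t1_{\{s<\zeta\}}\big(D_s+|\xi^1_s-\xi^2_s|\big)\,ds .
\end{equation}
It is enough to show $D\equiv0$ and let $R\to\infty$. In case (S), $|\xi^1_s-\xi^2_s|\le\omega(D_s)$ for $s<\zeta$, and $D_s\le\omega(D_s)/\omega(1)$ by concavity. Osgood's lemma then gives $D\equiv0$.

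In case (T), replace $\phi$ by $\phi((-R)\vee(z\wedge R),t\wedge T)$. This changes nothing before $\zeta$, and Lemma \ref{key} applies to the new function and its time shifts. Suppose that $t_1:=\sup\{t:\E D_t=0\}$ is finite. Let $\rho_k:=\inf\{t:D_t\ge2^{-k}\}\ge t_1$ and $\delta_k:=2^{1-k}$ for $k\ge1$.

If $s<\zeta$ and $Z^1_s\ne Z^2_s$, there is a $k$ with $s\ge\rho_k$ and $|Z^1_s-Z^2_s|\le\delta_k$. For this $k$ we have $\phi(Z^2_s,s)\le\phi^{\delta_k}(Z^1_s,s)$. Hence, for $t<\zeta$,
\[
(\xi^2_t-\xi^1_t)^+\le\sum_{k\ge1}1_{\{\rho_k\le t\}}\Big[\max_{\rho_k\le s\le t}\phi^{\delta_k}(Z^1_s,s)-\max_{\rho_k\le s\le t}\phi(Z^1_s,s)\Big].
\]
Before $\zeta$, passing from $\PP$ to $\PP^1$ or back costs at most a factor $R$. We pass to $\PP^1$, apply Lemma \ref{key} conditionally on $\mathcal F_{\rho_k}$ on the event $\{\rho_k<\zeta\}$, and return to $\PP$. We then do the same with the indices exchanged. With constants $C$ independent of $\lambda\ge1$, this gives
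\[
\E\int_{t_1}^\infty\lambda e^{-\lambda(t-t_1)}1_{\{t<\zeta\}}|\xi^1_t-\xi^2_t|\,dt\le C\sum_{k\ge1}2^{-k}(\sqrt\lambda+k)\,\E e^{-\lambda(\rho_k-t_1)}.
\]
Let $\ee$ be an independent exponential time of rate $\lambda$, and put $m:=\E D_{t_1+\ee}\in(0,1]$. We have $\E e^{-\lambda(\rho_k-t_1)}=\PP(D_{t_1+\ee}\ge2^{-k})$, and
\[
\sum_{k\ge1}2^{-k}(\sqrt\lambda+k)1_{\{2^{-k}\le x\}}\le Cx\Big(\sqrt\lambda+\log\frac1x\Big),\qquad x\in[0,1].
\]
The last function is concave. Jensen's inequality and \eqref{D} therefore yield
\[
\lambda m\le C_1m\Big(\sqrt\lambda+\log\frac1m\Big),\qquad\text{that is,}\qquad m\le e^{\sqrt\lambda-\lambda/C_1},
\]
with $C_1$ independent of $\lambda$. On the other hand, for $h=1/(2C_1)$ we have $m\ge e^{-\lambda h}\E D_{t_1+h}$ and $\E D_{t_1+h}>0$. Letting $\lambda\to\infty$ gives a contradiction.
\end{proof}

\subsection{An inadmissible barrier}\label{constr}

In this subsection we assume $b_y\not\equiv0$. There are then $z_*\in\R$, $t_*\in(0,T)$ and $y_*,\kappa,\varrho>0$, with $t_*+\varrho\le T$, such that $b_y$ has constant sign and
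\begin{equation}\label{box}
|b_y|\ge\kappa\quad\text{on }[z_*-\varrho,z_*+\varrho]\times[t_*,t_*+\varrho]\times[y_*,y_*+\varrho].
\end{equation}
The barrier will consist of short spikes that accumulate at $t_*$ from the right. Each spike turns a gap between two states into a gap between their controls. The drift then turns this into a larger gap between the states.

We choose the spikes at random to avoid cancellations. If $\nu$ and $\vartheta$ are independent and uniform on $[4^k,2\cdot4^k]$ and $[0,2\pi]$, then
\begin{equation}\label{trig}
\E\,|\cos(\nu z+\vartheta)-\cos(\nu z'+\vartheta)|^{-1/2}\le C_0\big(1+(4^k|z-z'|)^{-1/2}\big)
\end{equation}
for an absolute constant $C_0$. Indeed, the difference has absolute value $2|\sin(\nu\frac{z-z'}2)|\,|\sin(\nu\frac{z+z'}2+\vartheta)|$. Averaging over $\vartheta$ turns the second factor into a constant. For the first factor, the mean of $|\sin|^{-1/2}$ over $[x,2x]$ is at most $C(1+x^{-1/2})$.

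Fix a non-Osgood modulus $\omega$. Put $M:=288C_0^2/\kappa$ and, for $k\ge2$,
\[
h_k:=k^24^{-k},\qquad a_k:=\tfrac14\min\{\omega(4^{-k}),h_k\},\qquad \theta_k:=\frac{M4^{-k}}{a_{k+1}},\qquad w_k:=k^{-12}16^{-k}.
\]
Then $h_{k+1}\le\frac35h_k$ and $\theta_k\ge16M(k+1)^{-2}$. Since $\sum_k4^{-k}/\omega(4^{-k})\le\frac43\int_0^1dr/\omega(r)<\infty$, we also have $\sum_k\theta_k<\infty$. Define
\[
u_k:=t_*+3\sum_{j\ge k}\theta_j,\qquad I_k:=[u_{k+1},u_k].
\]
Thus $u_k\downarrow t_*$, and the blocks $I_k$ are visited in decreasing order of $k$. Let $k_0\ge2$ be so large that
\[
w_k\le\theta_k\ \text{ for }k\ge k_0,\qquad 2h_{k_0}\le\varrho,\qquad L(u_{k_0}-t_*)\le\min\{\varrho/4,\log2\}.
\]
For $k\ge k_0$, let $p_k=(s_k,\nu_k,\vartheta_k)$, where $s_k$ is uniform on the middle third of $I_k$, and $(\nu_k,\vartheta_k)$ is distributed as in \eqref{trig}. All these variables are independent of each other and of the Brownian motions. Write $\pp=(p_k)_{k\ge k_0}$. Take a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le1=\chi(0)$, and set
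\begin{equation}\label{phi}
\phi(z,t):=y_*+\sum_{k\ge k_0}\chi\Big(\frac{t-s_k}{w_k}\Big)\big[h_k+a_k\cos(\nu_kz+\vartheta_k)\big].
\end{equation}
The $k$-th term is supported in $I_k$, and its bracket lies in $[\frac34h_k,\frac54h_k]$. For $t\ge u_{n+1}$ only finitely many terms occur, so $\phi$ is Lipschitz there. From time $u_{n+1}$, Picard iteration therefore solves \eqref{max} uniquely for each path of $B$.

For $n>k_0$, let $B^{(n)}$ be obtained from $B$ by replacing its increments on $I_n$ with those of an independent Brownian motion. The next lemma shows that this change has an effect that does not vanish as $n\to\infty$.

\begin{lemma}\label{sep}
The following holds if $k_0$ is large enough. Let $n>k_0$, $|z-z_*|\le\varrho/2$ and $y_*\le y\le y_*+\frac34h_n$. Let $(Z^1,\xi^1)$ and $(Z^2,\xi^2)$ solve \eqref{max} from $(z,u_{n+1},y)$, driven by $B^1=B$ and $B^2=B^{(n)}$. Then, with $\varepsilon_0:=k_0^{-4}a_{k_0}$ and with the probability taken over $\pp$ as well,
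\[
\PP\big(|\xi^1_{u_{k_0}}-\xi^2_{u_{k_0}}|\ge\varepsilon_0\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Constants $C$ below do not depend on $k$, $n$, $k_0$, $z$ or $y$. For $k_0\le k\le n$, put $r_k:=|\xi^1_{u_k}-\xi^2_{u_k}|/a_k$ and $\mathcal G_k:=\sigma(B^1,B^2,p_j:j>k)$.

\textit{Step 1: freezing the control.} On $I_k$, let $\bar Z^i$ solve \eqref{dyn} with noise $B^i$, initial value $Z^i_{u_{k+1}}$ and constant control $\xi^i_{u_{k+1}}$. This process is $\mathcal G_k$-measurable, hence independent of $p_k$. Put
\[
\Delta^k:=\bar Z^1-\bar Z^2,\quad \psi_k(z):=y_*+h_k+a_k\cos(\nu_kz+\vartheta_k),\quad \bar r_k:=\frac{|\psi_k(\bar Z^1_{s_k})-\psi_k(\bar Z^2_{s_k})|}{a_k}.
\]
We have $y_*\le\xi^i_{u_{k+1}}\le y_*+\frac34h_k\le\psi_k$. Hence $Z^i=\bar Z^i$ up to time $s_k-w_k$, and
\[
\psi_k(Z^i_{s_k})\le\xi^i_{u_k}\le\max_{|s-s_k|\le w_k}\psi_k(Z^i_s).
\]
For $|s-s_k|\le w_k$ we have $|Z^i_s-\bar Z^i_{s_k}|\le|B^i_s-B^i_{s_k}|+3Lw_k$. Since $|\psi_k'|\le2\cdot4^ka_k$, it follows that
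\begin{equation}\label{err}
\E|r_k-\bar r_k|\le C4^k\sqrt{w_k}=Ck^{-6}.
\end{equation}

\textit{Step 2: good events.} Let
\[
A_{n+1}:=\Big\{\max_{i=1,2}\ \max_{u_{n+1}\le t\le u_{k_0}}|B^i_t-B^i_{u_{n+1}}|\le\varrho/4\Big\}\cap\big\{|\Delta^n_{s_n}|\ge4^{-n}\big\}.
\]
Given $s_n$, the variable $\Delta^n_{s_n}$ is within $4L\theta_n$ of a normal variable of variance at least $2\theta_n$. So the second event fails with probability at most $C(4^{-n}+\theta_n)\theta_n^{-1/2}$, which tends to $0$. Consequently $\PP(A_{n+1})\ge3/4$ for all $n>k_0$, once $k_0$ is large. On $A_{n+1}$, all the frozen processes stay within $\varrho$ of $z_*$. For $k=n,\dots,k_0$, define
\[
A_k:=A_{k+1}\cap\{|r_k-\bar r_k|\le k^{-4}\}\cap\{\bar r_k\ge2k^{-4}\},\qquad m_k:=\E\big[\bar r_k^{\,-1/2};A_{k+1}\big].
\]
On $A_k$ we have $r_k\ge\bar r_k/2\ge k^{-4}$. Moreover, $A_{k+1}\in\mathcal G_k$ for $k<n$.

\textit{Step 3: $m_k\le2C_0$ for all $k$.} For $k=n$ this follows from \eqref{trig}, applied conditionally on $\mathcal G_n$ and $s_n$. Let $k<n$, and work on $A_{k+1}$. The two noises have the same increments on $I_k$, so there
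\[
\frac{d}{dt}\Delta^k_t=\gamma_t\Delta^k_t+f_t,\qquad |\gamma_t|\le L,\qquad f_t:=b(\bar Z^2_t,t,\xi^1_{u_{k+1}})-b(\bar Z^2_t,t,\xi^2_{u_{k+1}}).
\]
By \eqref{box}, $f$ has constant sign and $|f|\ge f_0:=\kappa a_{k+1}\bar r_{k+1}/2$. The factor $\Lambda_t:=\exp(-\int_{u_{k+1}}^t\gamma_sds)$ lies in $[1/2,2]$, and $\Lambda\Delta^k$ is monotone with speed at least $f_0/2$. Thus $|\Delta^k_t|\ge f_0|t-t'|/4$ on $I_k$, where $t'$ minimizes $|\Lambda\Delta^k|$ on $I_k$. The mean of $|t-t'|^{-1/2}$ over any interval of length $\theta_k$ is at most $3\theta_k^{-1/2}$. Since $4^kf_0\theta_k=\kappa M\bar r_{k+1}/2=144C_0^2\bar r_{k+1}$, averaging over $s_k$ gives
\[
\E\big[(4^k|\Delta^k_{s_k}|)^{-1/2}\,\big|\,\mathcal G_k\big]\le6(4^kf_0\theta_k)^{-1/2}=\frac{1}{2C_0}\bar r_{k+1}^{\,-1/2}.
\]
By \eqref{trig}, $m_k\le C_0+m_{k+1}/2$, and the claim follows by induction.

Markov's inequality, \eqref{err} and Step 3 now give $\PP(A_{k+1}\setminus A_k)\le Ck^{-2}$. Hence $\PP(A_{k_0})\ge1/2$ for large $k_0$, and $r_{k_0}\ge k_0^{-4}$ on this event.
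\end{proof}

\begin{theorem}\label{neg}
Suppose that $b_y\not\equiv0$, and let $t_*\in(0,T)$ and $y_*>0$ be as above. For every non-Osgood modulus $\omega$ there is a bounded barrier $\phi\ge y_*$, smooth away from $\{t=t_*\}$, with the following properties.
\begin{itemize}
\item[(1)] $|\phi(z,t)-\phi(z',t')|\le\omega(|z-z'|)+K_\alpha|t-t'|^\alpha$ for every $\alpha\in(0,1/2)$, with a constant $K_\alpha$.
\item[(2)] From any initial state $(z,t,y)$ with $t<t_*$ and $y\le y_*$, the reflection problem of $W^\phi$ has no strong solution and no randomized solution.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\phi$ from \eqref{phi}, with $k_0$ as in Lemma \ref{sep}. Property (1) holds for every $\pp$. Indeed, at each time at most one term is non-zero. Its increment over a distance $r$ in $z$ is at most $2a_k(1\wedge4^kr)\le\omega(r)$, by concavity and monotonicity of $\omega$. The $\alpha$-H\"older constant of the $k$-th term in time is at most $Ch_kw_k^{-\alpha}=Ck^{2+12\alpha}4^{-k(1-2\alpha)}$, which is summable.

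We next choose $\pp$. Let $g_n(z,y;\pp)$ be the probability of the event in Lemma \ref{sep} for fixed $\pp$, now defined for all $z$. It depends only on $p_{k_0},\dots,p_n$. Let $\PP_z^\pp$ be the law of the weak solution of \eqref{max} from $(z,t_*,y_*)$, and put
\[
\pi_n(z;\pp):=\E^\pp_z\,g_n(Z_{u_{n+1}},\xi_{u_{n+1}};\pp).
\]
By \eqref{gir}, the law of $(Z_{u_{n+1}},\xi_{u_{n+1}})$ under $\PP_z^\pp$ is a measurable function of $z$ and $(p_j)_{j>n}$ alone. We have $y_*\le\xi_{u_{n+1}}\le y_*+\frac34h_n$. Since $b$ is bounded, $\PP_z^\pp(|Z_{u_{n+1}}-z_*|\le\varrho/2)\to1$, uniformly in $\pp$ and in $z\in O:=[z_*-\varrho/4,z_*+\varrho/4]$.

By Lemma \ref{sep} and Fubini's theorem, the mean of $\int_O\pi_n(z;\pp)\,dz$ over $\pp$ is at least $|O|/4$ for large $n$. By dominated convergence, we can therefore fix $\pp$ such that
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\int_O\pi_n(z;\pp)\,dz>0 .
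\end{equation}

Suppose that $(Z,\xi)=\Psi(U,B)$ is a randomized solution from a state with $t<t_*$ and $y\le y_*$. Then $(Z^{(n)},\xi^{(n)}):=\Psi(U,B^{(n)})$ solves the equation driven by $B^{(n)}$. By adaptedness, it agrees with $(Z,\xi)$ up to time $u_{n+1}$. After that time the two solutions are those of Lemma \ref{sep}.

We have $\xi=y_*$ on $[t,t_*]$. By \eqref{gir}, $Z_{t_*}$ has an almost everywhere positive density $f$, and given $Z_{t_*}=z'$ the later path has law $\PP^\pp_{z'}$. Therefore
\begin{equation}\label{res}
\PP\big(|\xi_{u_{k_0}}-\xi^{(n)}_{u_{k_0}}|\ge\varepsilon_0\big)=\int_\R f(z')\pi_n(z';\pp)\,dz'.
\end{equation}
The left side tends to $0$. To see this, approximate $\xi_{u_{k_0}}$ in $L^1$ by bounded functions of $(U,B)$ that are continuous in $B$. Then use that $(U,B^{(n)})$ has the law of $(U,B)$ and that $B^{(n)}\to B$ uniformly, in probability. Since $f>0$ almost everywhere and $0\le\pi_n\le1$, \eqref{res} now contradicts \eqref{limsup}.
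\end{proof}

\subsection{The H\"older threshold}

\begin{corollary}\label{cor}
Suppose that $\mu$ is not a function of $(x+y,t)$.
\begin{itemize}
\item[(1)] Let $\gamma,\alpha\in(0,1]$. All bounded barriers that are $\gamma$-H\"older in $z$ and $\alpha$-H\"older in $t$ give admissible laws if and only if $\gamma=1$ or $\alpha\ge1/2$.
\item[(2)] All barriers with modulus $\omega$ in $z$ give admissible laws if and only if $\omega$ is Osgood.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{pos}. Necessity is Theorem \ref{neg}, with $\omega(r)=r^\gamma$ in (1).
\end{proof}

\begin{remark}
In particular, all bounded jointly $\alpha$-H\"older barriers are admissible exactly when $\alpha\ge1/2$. We do not determine the critical modulus in time on a logarithmic scale. Our results also do not cover a volatility affected by the control, or regions that are not bounded by a barrier.
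\end{remark}

\section{Optimal Laws and Region Iteration in Smooth Examples}\label{appl}

In this section $c\equiv1$ and $\mu\in C_b^\infty$, the class of smooth functions that are bounded together with each of their derivatives. In our coordinates, the q-functions that \cite{LLY25a} attach to a function $V$ are
\[
q_0=1+V_y,\qquad q_1=H+\mathcal AV,\qquad\text{where}\quad\mathcal AV:=V_t+bV_z+\tfrac12V_{zz}-\beta V .
\]

\subsection{A smooth problem with no optimal law}

The HJB equation is $\min\{q_0,q_1\}=0$, with $V(z,T,y)=\min_{a\ge0}\{F(z,y+a)+a\}$. The function of $a$ in the terminal condition is required in \cite{LLY25a} to be convex with a finite minimizer. Their Theorem 2.7 states that, for a sufficiently regular solution $V$, the law $\{q_0>0\}$ is optimal provided that it is admissible. The next example satisfies all the other hypotheses.

\begin{theorem}\label{ctrl}
Suppose that $b_y\not\equiv0$, and let $\phi,t_*,y_*$ be as constructed in Theorem \ref{neg}. There are non-negative $H,F\in C_b^\infty$, with $F$ convex in $y$, such that:
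\begin{itemize}
\item[(1)] The HJB equation has a solution $V\in C_b^\infty(\mathcal Q)$, and $\{q_0>0\}=W^\phi$.
\item[(2)] $V$ is the minimum of the cost over weak controls, and its infimum over admissible laws.
\item[(3)] If $t<t_*$ and $y\le y_*$, then $J(z,t,y;\xi)>V(z,t,y)$ for every strong or randomized control $\xi$. In particular, no admissible law is optimal from any state with $t=y=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Formula \eqref{phi} defines $\phi$ on $\R^2$; let $\bar y:=\sup\phi$. Every open set is the positivity set of a non-negative $C_b^\infty$ function, obtained by summing bump functions with small weights. Choose such functions $g_\pm$ on $\R^3$ with
\[
\{g_+>0\}=\{y>\phi(z,t)\},\qquad\{g_->0\}=\{y<\phi(z,t)\},\qquad g_+\le1/(\bar y+1).
\]
Let $\chi_1$ be smooth and non-increasing, equal to $1$ on $[0,\bar y]$ and to $0$ on $[\bar y+1,\infty)$. Put
\[
g(z,t,y):=1-\chi_1(y)\Big(1-\int_0^yg_+(z,t,\ell)\,d\ell\Big).
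\]
On $\mathcal Q$, this function takes values in $[0,1]$ and is non-decreasing in $y$. It is positive exactly on $W^\phi$ and equals $1$ for $y\ge\bar y+1$. Define
\[
V:=\int_y^\infty(1-g(z,t,\ell))\,d\ell+N_0(T-t),\qquad H:=g_--\mathcal AV,\qquad F:=V(\cdot,T,\cdot).
\]
For a large constant $N_0$ we have $H\ge0$. The q-functions of $V$ are $q_0=g$ and $q_1=g_-$, so $\min\{q_0,q_1\}=0$. The function $a\mapsto F(z,y+a)+a$ has derivative $g(z,T,y+a)$, so it is convex and minimal at $a=0$. This proves (1).

For any weak control of finite cost, It\^o's formula gives
\begin{equation}\label{gap}
J(z,t,y;\xi)-V(z,t,y)=\E\Big[\int_t^Te^{-\beta(r-t)}g_-(Z_r,r,\xi_r)\,dr+\int_t^Te^{-\beta(r-t)}g(Z_r,r,\xi_r)\circ d\xi_r\Big].
\end{equation}
The first integral vanishes if and only if $\xi_r\ge\phi(Z_r,r)$ for almost every $r$. By continuity of $\phi(Z_r,r)$, and by right-continuity and monotonicity of $\xi$, this is equivalent to $\xi_r\ge M_r:=y\vee\max_{t\le s\le r}\phi(Z_s,s)$ for all $r$. By \eqref{circ}, the second integral vanishes when $\xi=M$. If $\xi_r>M_r$ for some $r$, it is positive, because $g(Z_{\tau_\ell},\tau_\ell,\ell)>0$ for all $\ell\in(M_r,\xi_r)$.

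Thus $J\ge V$, with equality exactly for solutions of \eqref{max}. Lemma \ref{red} provides a weak optimal control, and Theorem \ref{neg} gives (3).

Finally, let $\phi_n$ keep only the terms with $k\le n$ in \eqref{phi}. It is Lipschitz, so $W^{\phi_n}$ is admissible, and $0\le\phi-\phi_n\le2h_{n+1}$. For the control it generates, the second integral in \eqref{gap} vanishes. The first is $O(h_{n+1})$ because $g_-$ is Lipschitz. This completes the proof of (2).
\end{proof}

The hypothesis $b_y\not\equiv0$ is also necessary. The proof is the familiar lattice argument for monotone controls; see \cite{DF20} for its use in monotone-follower games.

\begin{proposition}\label{ex}
The infimum of the cost over strong controls is attained, for all non-negative $H,F\in C_b^\infty$ and all initial states, if and only if $\mu$ is a function of $(x+y,t)$.
\end{proposition}

\begin{proof}
Necessity is Theorem \ref{ctrl}. If $b_y\equiv0$, then $Z$ does not depend on the control, and integration by parts gives
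\[
J(\xi)=\E\Big[\int_t^Te^{-\beta(r-t)}\big(H(Z_r,r,\xi_r)+\beta(\xi_r-y)\big)dr+e^{-\beta(T-t)}\big(F(Z_T,\xi_T)+\xi_T-y\big)\Big].
\]
Hence $J(\xi\wedge\xi')+J(\xi\vee\xi')=J(\xi)+J(\xi')$. Let $J_*$ be the infimum, and take strong controls with $J(\xi^n)\le J_*+2^{-n}$. By induction, $J(\xi^m\wedge\dots\wedge\xi^n)\le J_*+2^{1-m}$.

Let $n\to\infty$ and then $m\to\infty$. Fatou's lemma shows that $\underline\xi:=\liminf_n\xi^n$ is finite, and that the displayed expression at $\underline\xi$ is at most $J_*$. Replacing $\underline\xi_r$ by $\underline\xi_{r+}$ for $r<T$ gives a strong control with the same cost.
\end{proof}

The example in Section 4.2 of \cite{LLY25a} has a constant drift, so that $b_y\equiv0$ and the obstruction does not appear there.

\subsection{An example for region iteration}

Given a law and the q-functions of its value function, Theorem 3.2 of \cite{LLY25a} defines the next law slice by slice. For $t<T$ the new slice is the interior of $\{q_1\le0,\ q_0\ge0\}$, and at time $T$ it is $\{q_0>0\}$. The theorem assumes that the new law is admissible. This can fail at the first step.

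\begin{proposition}
Suppose that $b_y\not\equiv0$. There are non-negative $H,F\in C_b^\infty$, with $F$ convex in $y$, such that the admissible law $W=\mathcal Q$ of never acting has a value function in $C_b^\infty$, and its first region iterate is not admissible.
\end{proposition}

\begin{proof}
In the notation of the proof of Theorem \ref{ctrl}, put $\tilde g:=g-\int_y^\infty g_-(z,t,\ell)\,d\ell$. This function is non-decreasing in $y$, has the sign of $y-\phi(z,t)$, and equals $1$ for large $y$. Define
\[
J^0:=\int_y^\infty(1-\tilde g(z,t,\ell))\,d\ell+N_0(T-t),\qquad H:=-\mathcal AJ^0,\qquad F:=J^0(\cdot,T,\cdot),
\]
with $N_0$ so large that $H\ge0$. By It\^o's formula, $J^0$ is the value function of never acting. Its q-functions are $q_0=\tilde g$ and $q_1=0$. Since $\phi$ is continuous and positive, the updated law is $W^\phi$, which is not admissible by Theorem \ref{neg}.
\end{proof}

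\small
\begin{thebibliography}{99}

\bibitem[Anderson and Orey(1976)]{AO76}
Anderson, R.~F. and Orey, S. (1976). Small random perturbation of dynamical systems with reflecting boundary. \emph{Nagoya Mathematical Journal}, 60:189--216.

\bibitem[Bass and Burdzy(2024)]{BB24}
Bass, R.~F. and Burdzy, K. (2024). Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection. arXiv:2405.06144.

\bibitem[Bather and Chernoff(1967)]{BC67}
Bather, J. and Chernoff, H. (1967). Sequential decisions in the control of a space-ship (finite fuel). \emph{Journal of Applied Probability}, 4(3):584--604.

\bibitem[Belfadli et~al.(2010)]{BHO10}
Belfadli, R., Hamad\`ene, S., and Ouknine, Y. (2010). On one-dimensional stochastic differential equations involving the maximum process. arXiv:1003.5844.

\bibitem[Bene\v{s} et~al.(1980)]{BSW80}
Bene\v{s}, V.~E., Shepp, L.~A., and Witsenhausen, H.~S. (1980). Some solvable stochastic control problems. \emph{Stochastics}, 4(1):39--83.

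\bibitem[Cox and Robinson(2022)]{CR22}
Cox, A.~M.~G. and Robinson, B.~A. (2022). SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

\bibitem[Dianetti and Ferrari(2020)]{DF20}
Dianetti, J. and Ferrari, G. (2020). Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. \emph{SIAM Journal on Control and Optimization}, 58(3):1257--1288.

\bibitem[Dianetti and Ferrari(2021)]{DF21}
Dianetti, J. and Ferrari, G. (2021). Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487.

\bibitem[Dupuis and Ishii(1991)]{DI91}
Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics and Stochastic Reports}, 35(1):31--62.

\bibitem[Gassiat(2020)]{G20}
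Gassiat, P. (2020). Non-uniqueness for reflected rough differential equations. arXiv:2001.11914.

\bibitem[Hess-Childs and Rowan(2026)]{HR26}
Hess-Childs, E. and Rowan, K. (2026). Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.

\bibitem[Liang et~al.(2024)]{LLYuan24}
Liang, Z., Luo, X., and Yuan, F. (2024). Equilibria for time-inconsistent singular control problems. \emph{SIAM Journal on Control and Optimization}, 62(6):3213--3238.

\bibitem[Liang et~al.(2025a)]{LLY25a}
Liang, Z., Luo, X., and Yu, X. (2025a). A reinforcement learning framework for some singular stochastic control problems. arXiv:2506.22203.

\bibitem[Liang et~al.(2025b)]{LLY25b}
Liang, Z., Luo, X., and Yu, X. (2025b). Reinforcement learning for irreversible reinsurance problems: the randomized singular control approach. arXiv:2512.02769.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, third edition. Springer.

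\bibitem[Tsirelson(1975)]{T75}
Tsirelson, B.~S. (1975). An example of a stochastic differential equation having no strong solution. \emph{Theory of Probability and Its Applications}, 20(2):416--418.

\bibitem[Wang(2026)]{W26}
Wang, C. (2026). Perturbed Brownian motion reflected at a time-dependent boundary. arXiv:2609.20491.

\bibitem[Yan et~al.(2022)]{YPW22}
Yan, T., Park, K., and Wong, H.~Y. (2022). Irreversible reinsurance: A singular control approach. \emph{Insurance: Mathematics and Economics}, 107:326--348.

\bibitem[Zvonkin(1974)]{Z74}
Zvonkin, A.~K. (1974). A transformation of the phase space of a diffusion process that removes the drift. \emph{Mathematics of the USSR-Sbornik}, 22(1):129--149.

\end{thebibliography}
\end{document}
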